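# A Short Proof of the Oracle Property for the Partial Linear Single-Index Model with a Fixed-Knot Spline Link

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Zhu (2017) showed that a spline estimator with SCAD penalty has the oracle property in the partial linear single-index model. We give a short, self-contained proof in their setting: the data are i.i.d., the dimension is fixed, the link is a spline with fixed knots, and their smoothness, nonsingularity and tuning conditions hold. One deterministic inequality bounds both the error of a local minimizer near the true parameter and the gradient of the loss at that minimizer. Existence, root-$n$ consistency and sparsity follow directly, and the identity behind the inequality gives asymptotic normality. The argument also shows that, with probability tending to one, a fixed neighborhood of the true parameter contains exactly one local minimizer. We restore a matrix inverse that is missing from the published covariance.

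**Keywords** local minimizer; oracle property; penalized spline; SCAD penalty; single-index model

**2000 MR Subject Classification** 62F12; 62J02

## 1 Introduction

The partial linear single-index model describes a response $Y$ through

$$E(Y\mid X,Z)=X^\top\beta_0+\eta(Z^\top\gamma_0), \tag{1}$$

where $\eta$ is an unknown link and $\gamma_0$ is a unit vector with positive first entry. Suppose that some of the regression coefficients vanish. An estimator has the oracle property if it sets them to zero with probability tending to one, and estimates the others with the limit law available when the zeros are known.

A generalized version of Model (1) was fitted by local linear methods in [1], and Yu and Ruppert [13] fitted Model (1) by penalized splines. For variable selection, [7] combined kernel smoothing with the SCAD penalty of Fan and Li [2]. Wang and Zhu [12] combined that penalty with splines and established the oracle property. Their proof has the three steps of [2]. An expansion on a shrinking sphere gives a root-$n$ consistent minimizer, a second expansion gives sparsity, and a third gives normality. The limits of the score and the Hessian are quoted from [13].

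Other approaches have been developed for problems of growing dimension. For linear regression, [4] first obtains a rate involving the tuning parameter $\lambda$, and then improves it by peeling, using the flatness of the penalty. Conditions for uniqueness of local solutions, or of sparse local solutions, are given in [6,14]. In [8], the first-order condition is tested in the direction of the true parameter, which gives an error bound of order $\lambda$; [11] extends this to nonlinear observations. Such a bound is not of root-$n$ order when $\sqrt n\lambda\to\infty$, so the oracle property needs a further argument. In [9] and [3], that argument solves a reduced problem on the true support and verifies that its solution also solves the full problem.

In this paper we show that the theorems of [12] need only one inequality. Let $L$ be the smooth part of the objective function and $\dot L$ its gradient. Under the conditions of Section 3, with probability tending to one, every local minimizer $\widehat\theta$ in a fixed ball around the true parameter $\theta_0$ satisfies

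$$\|\widehat\theta-\theta_0\|^2+\|\dot L(\widehat\theta)\|^2\le c^{-2}\|\dot L(\theta_0)\|^2 \tag{2}$$

for a constant $c>0$. The right side is $O_p(1/n)$ and does not involve $\lambda$, which gives the rate. A wrongly selected variable would make the left side at least $\lambda^2$, which gives sparsity. The proof uses Taylor's formula once. It needs no expansion of the penalty, no shrinking sphere, no preliminary rate and no reduced problem. We also prove the required limits of the score and the Hessian, using only dominated convergence, the law of large numbers and the central limit theorem.

The ingredients have precedents. Flatness of the penalty, and the comparison of its slope at zero with the gradient of the loss, come from [2]. Testing toward the true parameter is used in [8]. The algebra behind (2) is that of the firm nonexpansiveness of resolvents [10], and our treatment of the Hessian is classical in nonlinear least squares [5]. Our contribution is to combine them so that (2) replaces the separate arguments for existence, rate and sparsity.

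Section 2 describes the model and the estimator. Section 3 contains the assumptions, the theorems and all proofs. Section 4 concludes.

## 2 Model and Method

Let $v_i=(x_i^\top,z_i^\top)^\top$, with $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^d$. The observations $(y_i,v_i)$, $1\le i\le n$, are i.i.d. and satisfy

$$y_i=x_i^\top\beta_0+\eta(z_i^\top\gamma_0)+\varepsilon_i,$$

where $\varepsilon_i$ is independent of $v_i$, $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2<\infty$. Fix a degree $m\ge1$ and knots $\xi_1,\dots,\xi_K$, and put

$$B(w)=\big(1,w,\dots,w^m,(w-\xi_1)_+^m,\dots,(w-\xi_K)_+^m\big)^\top .$$

The theory of [12] is set in the fixed-knot framework of [13], in which $\eta=\alpha_0^\top B$ for a true coefficient vector $\alpha_0$. We work in the same framework.

Write the index vector as $\gamma_\phi=(\sqrt{1-\|\phi\|^2},\phi^\top)^\top$, with $\|\phi\|<1$. The parameter is $\theta=(\beta^\top,\phi^\top,\alpha^\top)^\top\in\Theta$, and the mean function is

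$$\mu(v;\theta)=\beta^\top x+\alpha^\top B(\gamma_\phi^\top z).$$

With $\mu_i(\theta)=\mu(v_i;\theta)$, the model reads $y_i=\mu_i(\theta_0)+\varepsilon_i$. The first $s=p+d-1$ coordinates of $\theta$ are subject to selection. The estimator of [12] is a local minimizer of

$$Q(\theta)=L(\theta)+\sum_{j=1}^s p_{\lambda_j}(|\theta_j|),\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n\{y_i-\mu_i(\theta)\}^2+\tau\alpha^\top D\alpha .$$

Here $D$ is a fixed symmetric positive semidefinite matrix, while $\tau\ge0$ and $\lambda_j\ge0$ depend on $n$. For a fixed $a>2$, the SCAD penalty is the continuous function with $p_\lambda(0)=0$ and

$$p_\lambda'(t)=\lambda I_{\{t\le\lambda\}}+\frac{(a\lambda-t)_+}{a-1}I_{\{t>\lambda\}},\qquad t>0 .$$

Thus $p_\lambda$ is nondecreasing, has slope $\lambda$ on $(0,\lambda)$, and is constant on $[a\lambda,\infty)$.

Let $S$ consist of the indices $j\le s$ with $\theta_{0j}\ne0$, together with the indices of all spline coefficients. Then $\theta_{0j}=0$ for $j\notin S$. Subscripts $S$ and $S^c$ denote subvectors and submatrices, so $\theta_S$ and $\theta_{S^c}$ are the blocks called $\theta_1$ and $\theta_2$ in [12]. One dot denotes a gradient and two dots a Hessian. The norm is Euclidean for vectors and spectral for matrices.

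## 3 Asymptotic Theory and Oracle Properties

Two assumptions are in force throughout this section.

**Assumption 1.** The point $\theta_0$ lies in the interior of $\Theta$.

**Assumption 2.** There is a neighborhood of $\theta_0$ on which $\mu(v;\cdot)$ is twice continuously differentiable for almost every $v$, and at each point of which $n^{-1}\sum_i\dot\mu_i(\theta)\dot\mu_i(\theta)^\top$ has a finite limit in probability. The limit $\Omega$ at $\theta_0$ is nonsingular.

Both follow from Assumptions 1 and 3 of [12], whether the limits there are read almost surely or in probability. We do not use the remaining conditions of [12], namely compactness, global identifiability and uniform convergence.

The first lemma does not involve the SCAD penalty. Put $g=\dot L(\theta_0)$.

**Lemma 1.** *Under Assumptions 1 and 2, if $\sqrt n\tau\to0$, then*

*(a) $\sqrt n\,g\to_d N(0,\sigma^2\Omega)$;*

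*(b) for each $\delta>0$ there is $r>0$ such that $P\{\sup_{\|\theta-\theta_0\|\le r}\|\ddot L(\theta)-\Omega\|\le\delta\}\to1$.*

*Proof.* Take a closed ball $U_0\subset\Theta$ centered at $\theta_0$, inside the neighborhood of Assumption 2, on which $\|\phi\|<1$. We first bound $\mu$ and its derivatives on $U_0$. The letter $C$ denotes constants.

Averages of nonnegative i.i.d. variables with infinite mean tend to infinity almost surely. Hence $E\|\dot\mu_1(\theta)\|^2<\infty$ for $\theta\in U_0$, and $\Omega=E\dot\mu_1(\theta_0)\dot\mu_1(\theta_0)^\top$. The entries of $\dot\mu$ include $x$ and $(\gamma_\phi^\top z)^m$, and the vectors $\gamma_\phi$ arising from $U_0$ span $\mathbb R^d$. Therefore $M=1+\|x\|+\|z\|^m$ is square integrable.

The index $w=\gamma_\phi^\top z$ and its first two derivatives in $\phi$ are bounded by $C\|z\|$. If $w$ is not a knot, then $\|z\|^k\|B^{(k)}(w)\|\le CM$ for $k=0,1,2$, and the chain rule gives

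$$|\mu|+\|\dot\mu\|+\|\ddot\mu\|\le CM. \tag{3}$$

The knots are no exception. Being analytic in $\phi$, the index either avoids them on a dense set, and (3) extends by continuity, or is constant, and (3) holds because $\mu$ is linear in $\theta$ with coefficients $x$, $0$ and $B(w)$.

Now put $\ell_i=(y_i-\mu_i)^2/2$. The smoothing term adds only $O(\tau)=o(n^{-1/2})$ to $g$ and to $\ddot L$. The vectors $\dot\ell_i(\theta_0)=-\varepsilon_i\dot\mu_i(\theta_0)$ are i.i.d. with mean zero and covariance $\sigma^2\Omega$, so the central limit theorem gives (a).

The matrix

$$\ddot\ell_i(\theta)=\dot\mu_i(\theta)\dot\mu_i(\theta)^\top-\{\varepsilon_i+\mu_i(\theta_0)-\mu_i(\theta)\}\ddot\mu_i(\theta)$$

is continuous in $\theta$ and has mean $\Omega$ at $\theta_0$. By (3), it is bounded on $U_0$ by the integrable variable $C(M_i^2+|\varepsilon_i|M_i)$. Let $\Delta_i(r)=\sup_{\|\theta-\theta_0\|\le r}\|\ddot\ell_i(\theta)-\ddot\ell_i(\theta_0)\|$. For small $r$, the law of large numbers gives

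$$\sup_{\|\theta-\theta_0\|\le r}\|\ddot L(\theta)-\Omega\|\le\|\ddot L(\theta_0)-\Omega\|+\frac1n\sum_{i=1}^n\Delta_i(r)\to_p E\Delta_1(r).$$

By dominated convergence, $E\Delta_1(r)\to0$ as $r\to0$. This proves (b). □

Suppose from now on that $\sqrt n\tau\to0$ and $\lambda_j\to0$ for all $j$. Choose $c>0$ such that the eigenvalues of $\Omega$ lie in $(c,1/c)$. For a closed ball $U\subset U_0$ with center $\theta_0$ and radius $r$, let $E_n$ be the event that

- the eigenvalues of $\ddot L(\theta)$ lie in $[c,1/c]$ for all $\theta\in U$;
- $|\theta_{0j}|-r>a\lambda_j$ for all $j\le s$ with $\theta_{0j}\neq0$.

By Lemma 1(b), we can fix $r>0$, independent of $n$, so that $P(E_n)\to1$. On $E_n$ the penalties on the nonzero coefficients are constant throughout $U$, so

$$Q(\theta)=L(\theta)+\sum_{j\notin S}p_{\lambda_j}(|\theta_j|)+\text{constant},\qquad\theta\in U. \tag{4}$$

The next lemma is the key step, and it is deterministic.

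**Lemma 2.** *On $E_n$, inequality (2) holds for every local minimizer $\widehat\theta$ of the restriction of $Q$ to $U$, including any on the boundary of $U$.*

*Proof.* Put $h=\widehat\theta-\theta_0$ and $u=\dot L(\widehat\theta)$. Moving from $\widehat\theta$ to $\widehat\theta-th\in U$, with $0<t<1$, multiplies each coordinate outside $S$ by $1-t$. By (4), the penalty does not increase. Local minimality therefore forces $L(\widehat\theta-th)\ge L(\widehat\theta)$ for small $t$, and so $h^\top u\le0$.

Taylor's formula gives

$$g=u-Hh,\qquad H=\int_0^1\ddot L(\theta_0+th)\,dt, \tag{5}$$

where $H$ is symmetric with eigenvalues in $[c,1/c]$. Hence

$$c^{-1}\|g\|^2\ \ge\ g^\top H^{-1}g\ =\ u^\top H^{-1}u-2h^\top u+h^\top Hh\ \ge\ c\,(\|u\|^2+\|h\|^2).\qquad\square$$

**Theorem 1.** *Under Assumptions 1 and 2, let $\sqrt n\tau\to0$ and $\lambda_j\to0$ for all $j$. With probability tending to one, $Q$ has a local minimizer in $U$, and every local minimizer $\widehat\theta$ in $U$ satisfies*

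$$\|\widehat\theta-\theta_0\|\le\|g\|/c=O_p(n^{-1/2}).$$

*Proof.* The bound follows from Lemma 2 and Lemma 1(a). The event $E_n\cap\{\|g\|<cr\}$ has probability tending to one. On it, Lemma 2 places any minimizer of $Q$ over the compact ball $U$ in the interior of $U$. Such a point is a local minimizer of $Q$. □

This contains Theorem 1 of [12], whose rate is $O_p(n^{-1/2}+a_n)$ with $a_n\ge0$. We turn to the main theorem.

**Theorem 2.** *Under the conditions of Theorem 1, let also $\sqrt n\lambda_j\to\infty$ for $j\notin S$.*

*(a) With probability tending to one, $Q$ has exactly one local minimizer $\widehat\theta$ in $U$. It satisfies $\widehat\theta_{S^c}=0$ and equals the oracle estimator, that is, the minimizer of $L$ over $\{\theta\in U:\theta_{S^c}=0\}$.*

*(b) However $\widehat\theta$ is defined on the exceptional event,*

$$\sqrt n(\widehat\theta_S-\theta_{0S})\to_d N\big(0,\sigma^2(\Omega_{SS})^{-1}\big).$$

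*Proof.* We work on the event that $E_n$ holds, $\|g\|<cr$, and $\|g\|<c\lambda_j$ for all $j\notin S$. Its probability tends to one by Lemma 1(a). On it a local minimizer in $U$ exists, by the proof of Theorem 1. Let $\widehat\theta$ be any such minimizer, and keep the notation $h,u,H$.

By Lemma 2, $\widehat\theta$ is interior to $U$, and $|\widehat\theta_j|<\lambda_j$ and $|u_j|<\lambda_j$ for $j\notin S$. If such a coordinate were nonzero, its first-order condition would read $u_j+\lambda_j\operatorname{sgn}(\widehat\theta_j)=0$, which is impossible. So $h_{S^c}=\widehat\theta_{S^c}=0$.

By (4), the first-order conditions in the other coordinates read $u_S=0$. Since $L$ is strictly convex on $U$, it follows that $\widehat\theta$ is the unique minimizer of $L$ over $\{\theta\in U:\theta_{S^c}=0\}$. This proves (a).

Since $h_{S^c}=0$ and $u_S=0$, the rows of (5) indexed by $S$ give

$$\sqrt n\,h_S=-(H_{SS})^{-1}\sqrt n\,g_S .$$

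Because $h\to_p0$, Lemma 1(b) gives $H\to_p\Omega$. Lemma 1(a) and Slutsky's theorem now give (b). □

Every consistent sequence of local minimizers lies in the fixed ball $U$, and hence equals $\widehat\theta$, with probability tending to one. In particular, every root-$n$ consistent sequence is sparse and asymptotically normal. This is Theorem 2 of [12], with the following correction.

**Remark 1.** The covariance in [12] is printed as $\sigma^2\Omega_{11}$, where $\Omega_{11}$ is our $\Omega_{SS}$. An inverse is missing there. The estimating equation in the proof in [12] leads to $\sigma^2\Omega_{11}^{-1}$, which is also the asymptotic covariance of the oracle estimator. By Theorem 2(b), when $\sigma>0$ the printed formula is correct only if $\Omega_{11}=I$.

**Remark 2.** The $\lambda_j$ enter the proofs only through the events on which we worked, and $\tau$ only through terms of order $\tau$. Both theorems therefore hold for data-dependent $\tau$ and $\lambda_j$ that satisfy the stated limits in probability. We do not claim that the GCV and BIC choices of [12] satisfy these limits.

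## 4 Conclusion

Near the true parameter, and for small tuning parameters, the SCAD penalty cannot increase along a segment directed toward that parameter. Together with one Taylor formula, this yields inequality (2). Under the assumptions of [12], root-$n$ consistency and the oracle property follow, as does uniqueness of the local minimizer in a fixed neighborhood with probability tending to one.

Like those of [12], the results are local and concern a fixed true parameter and a fixed spline space. If the number of knots or covariates grew with $n$, Lemma 2 would remain valid on $E_n$. The constants $c$ and $r$ could then depend on $n$, and a quantitative replacement for Lemma 1 would be needed.
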